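\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Deformation Stability of Deep Convolutional\\
Neural Networks Without a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scattering networks are a model of deep convolutional neural networks in which robustness to deformations can be proved. Wiatowski and B\"olcskei \cite{WB} showed that such networks, built from arbitrary semi-discrete frames, are translation-invariant, and are deformation-stable on band-limited signals. Their proof, like the shorter one through Sobolev estimates, integrates a derivative along a family of deformations, bounds a Jacobian determinant, and changes variables. This paper proves the full theorem without any of these steps. We write the signal as the convolution of a square-integrable function with a tent function, apply the Cauchy--Schwarz inequality once, and bound the overlap of the displaced tents by the triangle inequality. The same estimate gives the known rates for discontinuous deformations of band-limited signals.
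\end{abstract}

\section{Introduction}
Two recordings of one spoken word, or two images of one object, usually differ by a shift and a slight warping. Features meant for classification should follow the shift and change little under the warping. Mallat \cite{Mallat} established properties of this kind for scattering networks, which alternate wavelet convolutions with the modulus. Wiatowski and B\"olcskei \cite[Theorem 1]{WB} then treated networks with an arbitrary semi-discrete frame in each layer, for band-limited inputs.

These networks do not increase $L^2$-distances. The substance of the theorem in \cite{WB} is therefore a bound on the distance between a band-limited function $f(x)$ and its deformation $f(x-\tau(x))$. In \cite{WB,WB2} the bound comes from Schur's lemma and a Taylor expansion of a reproducing kernel. It also follows, more quickly, from the Sobolev estimate of Koller, Gro{\ss}mann, M\"onich, and B\"oche \cite{Koller}. Both routes pass through the maps $x\mapsto x-s\tau(x)$, $0\leq s\leq 1$, and need to know how each of them distorts Lebesgue measure.

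\paragraph*{Contributions}
We give a simpler proof of \cite[Theorem 1]{WB}, with the same hypotheses and conclusion. Its tools are Plancherel's theorem, the Cauchy--Schwarz inequality, and Tonelli's theorem. The signal is never differentiated, there are no intermediate deformations, and neither a determinant nor the change-of-variables theorem appears. The hypothesis on $D\tau$ serves only to show that points mapped into a common ball are close to each other. We also include the proof of Lipschitz continuity of the network, which is omitted in \cite{WB}. The device of deconvolving by a compactly supported kernel is borrowed from the large sieve of Donoho and Logan \cite{DL}; our contribution is its application to the deformation error.

\paragraph*{Notation and preparatory material}
We follow the notation of \cite{WB}. On $\Rd$, the Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, Lebesgue measure is $\mu_L$, and $B_r(x)$ is the open ball with center $x$ and radius $r$. Translations are $T_tf(x):=f(x-t)$, and the Fourier transform is normalized as $\widehat f(\xi):=\int_{\Rd}f(x)e^{-2\pi i\langle x,\xi\rangle}\mathrm dx$. For a countable family $s=\{s_q\}_{q\in\QQ}$ in $L^2(\Rd)$, we put $|||s|||^2:=\sum_{q}\|s_q\|_2^2$. For a scalar or vector field $v$, we put $\|v\|_\infty:=\sup_x|v(x)|$, while $\|D\tau\|_\infty:=\sup_{x,i,j}|\partial_j\tau_i(x)|$. The band-limited functions
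$$
H_R:=\{f\in L^2(\Rd)\ |\ \supp(\widehat f)\subseteq B_R(0)\},\quad R>0,
$$
are identified with their continuous representatives.

\section{Wiatowski and B\"olcskei's feature extractor}
We first recall the construction in \cite{WB}. The little that is needed about frames is in Appendix~\ref{app:frames}.

\begin{definition}
A frame collection is a sequence $\Psi=(\Psi_n)_{n\geq1}$ of semi-discrete frames. Its upper frame bound is $B:=\sup_nB_n$, where $B_n$ is the upper bound of $\Psi_n$. One atom $\phi_n$ of $\Psi_n$ is reserved for generating output, and the remaining atoms are written $\{f_\lambda\}_{\lambda\in\Lambda_n}$.
\end{definition}

A signal travels through the network along paths, which select one of the remaining atoms in each layer.

\begin{definition}
Let $\Lambda_1^n:=\Lambda_1\times\dots\times\Lambda_n$, let $\Lambda_1^0$ consist of the empty path $e$, and let $\QQ:=\bigcup_{n\geq0}\Lambda_1^n$. Set $U[e]f:=f$ and, for $q\in\Lambda_1^n$ and $\lambda\in\Lambda_{n+1}$,
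$$
U[(q,\lambda)]f:=|(U[q]f)\ast f_\lambda|,\qquad \phi[q]:=\phi_{n+1}.
$$
The feature extractor associated with $\Psi$ is
$$
\Phi_\Psi(f):=\{(U[q]f)\ast\phi[q]\}_{q\in\QQ},\qquad f\in L^2(\Rd).
$$
\end{definition}

As in \cite{WB}, we call $\Phi_\Psi$ \emph{translation-invariant} if $\Phi_\Psi(T_tf)=T_t\Phi_\Psi(f)$ for all $t\in\Rd$ and $f\in L^2(\Rd)$, with $T_t$ acting on each component.

\section{Main result}
The deformations under consideration are
$$
F_{\tau,\omega}f(x):=e^{2\pi i\omega(x)}f(x-\tau(x)),
$$
and we abbreviate $F_\tau:=F_{\tau,0}$. The following is \cite[Theorem 1]{WB}, with an explicit value in place of the constant whose existence is asserted there.

\begin{theorem}\label{thm:main}
If the frame collection $\Psi$ has upper frame bound $B\leq1$, then $\Phi_\Psi$ is translation-invariant. Moreover, with $C:=24(d+1)2^d$,
\begin{equation}\label{eq:main}
\begin{split}
|||\Phi_\Psi(f)&-\Phi_\Psi(F_{\tau,\omega}f)|||\\
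&\leq C\big(R\|\tau\|_\infty+\|\omega\|_\infty\big)\|f\|_2
\end{split}
\end{equation}
whenever $R>0$, $f\in H_R$, $\omega\in C(\Rd,\RR)$, and $\tau\in C^1(\Rd,\Rd)$ satisfies $\|D\tau\|_\infty\leq\frac1{2d}$.
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. The idea is that every $f\in H_R$ is a tent-weighted moving average, over balls of radius $1/(6R)$, of a function of comparable norm. Moving the tent by $\tau(x)$ changes the weights by at most $6R\|\tau\|_\infty$ times its height. The change is confined to two balls, however far the tent moves. It then remains to see that these balls do not pile up as $x$ varies.

\section{Relation to earlier results}
The reduction of \eqref{eq:main} to a bound on $\|f-F_{\tau,\omega}f\|_2$ is taken from \cite{WB}, as is the argument for translation-invariance. The telescoping proof of Proposition~\ref{prop:lip} in Appendix~\ref{app:proof} is that of \cite[Proposition 2.5]{Mallat}; see also \cite[Proposition 4]{WB2}. The simplification lies in the bound on $\|f-F_\tau f\|_2$.

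In \cite{WB}, one writes $f=f\ast\gamma$ with $\widehat\gamma=1$ on $B_R(0)$. Such a kernel cannot have compact support, and the two integrals in Schur's lemma are estimated by a Taylor expansion and a non-linear substitution. We ask only that the Fourier transform of the kernel be bounded below on $B_R(0)$. This permits compact support, and the two integrals reduce to volumes of balls.

The shortest earlier route known to us combines Bernstein's inequality $\|\nabla f\|_2\leq2\pi R\|f\|_2$ with an estimate
$$
\|f-F_\tau f\|_2\leq c\,\|\tau\|_\infty\|\nabla f\|_2,
$$
for which see \cite{Koller}, as well as \cite[Section 1.2]{NT2} and \cite[Section 1.2]{GT}. The usual derivation of this estimate i) integrates $\nabla f$ along the segments $x-s\tau(x)$, ii) shows that each map $x\mapsto x-s\tau(x)$ is injective, iii) bounds its Jacobian determinant from below (for which \cite{WB} cites \cite{Brent}), and iv) applies the change-of-variables theorem. In our proof, one use of Plancherel's theorem stands in for Bernstein's inequality, and one use of Cauchy--Schwarz stands in for i). We keep the elementary inequality behind ii), for $s=1$ only. Steps iii) and iv) disappear.

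What is lost is the size of the constant, about which \cite[Theorem 1]{WB} makes no claim. The Sobolev route gives a smaller constant, independent of $d$. If the Jacobian bound of \cite{WB} is admitted, Proposition~\ref{prop:def} in Appendix~\ref{app:proof} applies with $K=2$, and the factor $2^d$ in $C$ becomes $\sqrt2$.

On the other hand, our argument examines a single map at a single scale, and so needs no regularity of $\tau$. For instance, let $\tau(x)=2x$ on a ball centered at the origin and $\tau(x)=0$ elsewhere. The intermediate map with $s=1/2$ collapses this ball to a point, yet Proposition~\ref{prop:def} applies with $K=1$. For an arbitrary bounded Borel field $\tau$, the set $E_u$ in that proposition lies in $B_{r+\|\tau\|_\infty}(u)$. Writing $\rho:=6R\|\tau\|_\infty$, we may thus take $K=(1+\rho)^d$ and obtain, for $f\in H_R$,
$$
\|f-F_\tau f\|_2\leq4(d+1)\min\{1,\rho\}(1+\rho)^{d/2}\|f\|_2.
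$$
These are the rates, $\rho$ for small $\rho$ and $\rho^{d/2}$ for large $\rho$, that Nicola and Trapasso \cite[Eq. 1.3]{NT} derived for general multiresolution spaces by means of Wiener amalgam spaces.

Finally, the ingredients of Proposition~\ref{prop:def} have precedents outside scattering theory. Donoho and Logan \cite{DL} inverted convolution with a compactly supported kernel on a frequency band in order to bound the concentration of band-limited functions on sparse sets; see \cite{HL} for higher dimensions. Bounding $|f(x)-f(y)|$ by quantities attached to the two endpoints, as \eqref{eq:point} does, is in the spirit of Haj{\l}asz's pointwise inequality \cite{Hajlasz}. We are not aware of an earlier proof of Theorem~\ref{thm:main} along these lines.

\appendices
\section{Semi-discrete frames}\label{app:frames}
Countably many functions $\{\phi_n\}\cup\{f_\lambda\}_{\lambda\in\Lambda_n}$ in $L^1(\Rd)\cap L^2(\Rd)$ are the atoms of a semi-discrete frame $\Psi_n$ with bounds $A_n,B_n>0$ if every $w\in L^2(\Rd)$ satisfies
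\begin{equation}\label{eq:frame}
\begin{split}
A_n\|w\|_2^2&\leq\|w\ast\phi_n\|_2^2+\sum_{\lambda\in\Lambda_n}\|w\ast f_\lambda\|_2^2\\
&\leq B_n\|w\|_2^2.
\end{split}
\end{equation}
Only the upper bound is used below.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
Each component of $\Phi_\Psi$ is a finite composition of convolutions and moduli. Both operations commute with $T_t$, so $\Phi_\Psi$ is translation-invariant.

Deformation stability follows from two estimates, one for the network and one for the signal.

\begin{proposition}\label{prop:lip}
If $B\leq1$, then for all $f,h\in L^2(\Rd)$,
$$
|||\Phi_\Psi(f)-\Phi_\Psi(h)|||\leq\|f-h\|_2.
$$
\end{proposition}

\begin{proof}
Put $w_q:=U[q]f-U[q]h$ and $a_n:=\sum_{q\in\Lambda_1^n}\|w_q\|_2^2$. The reverse triangle inequality gives $|w_{(q,\lambda)}|\leq|w_q\ast f_\lambda|$. Hence, by \eqref{eq:frame} for $\Psi_{n+1}$,
$$
\sum_{q\in\Lambda_1^n}\|w_q\ast\phi_{n+1}\|_2^2+a_{n+1}\leq a_n.
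$$
Telescoping yields $\sum_{q\in\QQ}\|w_q\ast\phi[q]\|_2^2\leq a_0=\|f-h\|_2^2$.
\end{proof}

\begin{proposition}\label{prop:def}
Let $r:=1/(6R)$ and $V:=\mu_L(B_r(0))$. Let $\tau:\Rd\to\Rd$ be Borel, and let $K\geq1$ be such that all the sets
$$
E_u:=\{x\in\Rd\ |\ x-\tau(x)\in B_r(u)\},\quad u\in\Rd,
$$
have measure at most $KV$. Then, with $\delta:=\min\{1,6R\|\tau\|_\infty\}$,
$$
\|f-F_\tau f\|_2\leq4(d+1)\sqrt K\,\delta\,\|f\|_2,\quad\forall f\in H_R.
$$
\end{proposition}

\begin{proof}
The tent $\kappa(x):=\max\{1-|x|/r,0\}$ is even, $6R$-Lipschitz, and $[0,1]$-valued. Its integral is the volume of a cone, $V/(d+1)$. For $|x|<r$ and $|\xi|<R$ we have $|2\pi\langle x,\xi\rangle|\leq\pi/3$, so on $B_R(0)$,
$$
\widehat\kappa(\xi)=\int_{B_r(0)}\kappa(x)\cos(2\pi\langle x,\xi\rangle)\,\mathrm dx\geq\frac V{2(d+1)}.
$$
Define $g$ by $\widehat g:=\widehat f/\widehat\kappa$ on $B_R(0)$ and $\widehat g:=0$ elsewhere. Then $f=g\ast\kappa$ everywhere, both sides being continuous, and by Plancherel's theorem
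\begin{equation}\label{eq:g}
V\|g\|_2\leq2(d+1)\|f\|_2.
\end{equation}

For fixed $x$, the function $u\mapsto\kappa(x-u)-\kappa(x-\tau(x)-u)$ has modulus at most $\delta$. It vanishes outside $S_x:=B_r(x)\cup B_r(x-\tau(x))$, a set of measure at most $2V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
|f(x)-f(x-\tau(x))|^2\leq2V\delta^2\int_{S_x}|g(u)|^2\,\mathrm du.
\end{equation}

Now $u\in S_x$ if and only if $x\in B_r(u)\cup E_u$, a set of measure at most $2KV$. Integrating \eqref{eq:point} over $x$ and using Tonelli's theorem, we get
$$
\|f-F_\tau f\|_2^2\leq4K\delta^2V^2\|g\|_2^2,
$$
and \eqref{eq:g} gives the claim.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main} we may take $K=4^d$. Indeed, $D\tau$ has Frobenius norm at most $d\|D\tau\|_\infty\leq\frac12$ at every point, so $\tau$ is $\frac12$-Lipschitz. Any $x,y\in E_u$ therefore satisfy
$$
|x-y|<2r+|\tau(x)-\tau(y)|\leq2r+\tfrac12|x-y|,
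$$
that is, $|x-y|<4r$. Thus $E_u$ is contained in a ball of radius $4r$, and $\mu_L(E_u)\leq4^dV$.\footnote{This argument works for every radius. Since a null set can be covered by balls of arbitrarily small total volume, its preimage under $x\mapsto x-\tau(x)$ is null. Theorem~\ref{thm:main} hence holds for every representative of $f$.}

Proposition~\ref{prop:def} now shows that $F_\tau f$, and with it $F_{\tau,\omega}f$, belongs to $L^2(\Rd)$. Since
$$
f-F_{\tau,\omega}f=(1-e^{2\pi i\omega})f+e^{2\pi i\omega}(f-F_\tau f)
$$
and $|1-e^{2\pi i\omega}|\leq2\pi|\omega|$, it also gives
$$
\|f-F_{\tau,\omega}f\|_2\leq\big(2\pi\|\omega\|_\infty+CR\|\tau\|_\infty\big)\|f\|_2
$$
with $C=24(d+1)2^d\geq2\pi$. Proposition~\ref{prop:lip} with $h=F_{\tau,\omega}f$ turns this into \eqref{eq:main}. \hfill$\square$

\end{document}
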